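\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Range-Only Barriers for Safe Motion Around a Stationary Target of Arbitrary Shape:\\ The Critical Exponents $1$, $5/4$ and $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A barrier term in the turn rate can keep a unicycle robot at a safe distance from a point target, from every initial heading and with range as the only measurement. This paper determines how strong the barrier must be when the stationary target is an unknown compact set of arbitrary shape. The unsaturated steering command is the sum of any bounded nominal term and a barrier $kh^{-\alpha}$, where $h$ is the measured clearance. Three thresholds appear. (i) For a positive safety radius, the exponent $\alpha=1$ of the logarithmic barrier is safe for every target once $k$ exceeds an absolute constant, and no smaller exponent is. (ii) When the clearance is the distance to the target itself, the barrier is safe for every target if and only if $\alpha\ge5/4$. (iii) When the reading may be any Lipschitz function of position, it is safe if and only if $\alpha\ge3/2$. The last two statements come from necessary and sufficient integral tests for a class of regular barriers. Statement (ii) also gives the sharp power of the boundary distance for magnetic confinement of a classical particle in arbitrary bounded planar domains. The results concern constraint satisfaction; convergence to an orbit is not claimed.
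\end{abstract}

\section{Introduction}
A robot sent to circle a spill, a contaminated zone or a group of hostile objects often senses only its distance to the nearest point of the hazard. The hazard may have corners, inlets and many components, none of them known in advance. If the robot cannot slow down, it has to respect its distance constraints by steering alone. As in \cite{SJ}, we call the motion \emph{safe} if the range stays above an inner radius, and \emph{secure} if it stays below an outer one.

Range-based guidance laws fall mainly into two groups: (i) laws for point targets \cite{MTS1,Shames,Cao,WMY}, and (ii) laws that follow a sufficiently regular boundary using range and range rate \cite{MTS2}. For point targets, hard constraints are enforced in \cite{Bhati} with the range rate, and in \cite{HOCBF} with a differentiator and control of the speed. Singh and Jain \cite{SJ} need neither. Their controller contains a term, derived from a barrier Lyapunov function \cite{Tee}, that depends on the range alone and grows like the inverse of the clearance. It keeps the robot in an annulus for every initial heading. The proof relies on the rotational symmetry about the target, and so does not apply to other shapes.

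A unicycle whose curvature is a function of position moves like a charged particle in a magnetic field. In that language, and following a question of Colin de Verdi\`ere and Truc \cite{CT}, confinement was proved by Martins \cite{Martins} and by Nguyen Duc, Raymond and V\~u Ng\d{o}c \cite{NRV} for suitable fields that are non-integrable at a boundary of class at least $C^2$. These appear to be the closest results to ours. They use the momentum along the boundary in a tubular neighborhood, which a general set does not possess. Without it, the elementary estimate of the drift per turn gives safety only for barriers as strong as the inverse square of the clearance. This paper closes the gap between the exponents $1$ and $2$.

\begin{itemize}[leftmargin=*]
\item \emph{Summary of Contributions:} Let the barrier $f(h)$ satisfy the regularity conditions of Assumption~\ref{as:f}. We show that it prevents contact with every compact target if and only if $\int_0(hf)^4\,dh=\infty$ (Theorems~\ref{th:exact} and \ref{th:corner}). It is safe for every Lipschitz reading if and only if $\int_0(hf)^2\,dh=\infty$ (Theorems~\ref{th:lip} and \ref{th:bias}). The logarithmic barrier fails both tests at every gain. Nevertheless, it does protect any \emph{positive} safety radius around any compact target, above a gain that does not depend on the target. In particular, with one condition on its gain, the controller of \cite{SJ} is safe and secure for every target whose diameter is less than the sensing radius (Corollary~\ref{cor:SJ}).
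\item \emph{Main Features:} (a) No smoothness, convexity or connectedness of the target is assumed, and the initial heading is free. (b) The barrier may be added to any bounded guidance law, and needs to act only near the constraint. (c) The Lyapunov function is replaced by the action of one revolution of the robot. This is a version of the classical adiabatic invariant \cite{Kruskal}, whose usual theory needs smooth fields. We use instead an exact formula for its rate of change, and control the accumulated change by Stokes' theorem along a loop-erased path. (d) The same formula identifies the worst targets: they have corners whose medial axis follows an arc of the robot's own path.
\end{itemize}

\paragraph*{Preliminaries}
We write $v\wedge v'=v_1v_2'-v_2v_1'$, and $J$ for the rotation by $\pi/2$. Put $e(\theta)=(\cos\theta,\sin\theta)$ and $\nu(\theta)=(\sin\theta,-\cos\theta)$, so that $e=J\nu$ and $v\wedge e=v\cdot\nu$. The derivative along a vector $v$, not necessarily a unit vector, is $\partial_v$. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp A'$ means $cA\le A'\le CA$. The winding number of a closed curve is $\ind$. A \emph{crosscut} of an open disc is a simple arc in it that joins two boundary points. We use the following standard facts.

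\begin{lemma}\label{lem:std}
(a) For a closed piecewise $C^1$ curve and a smooth function $F$, $\oint F\,v\wedge dy=\iint\ind\,\partial_vF$. If the curve is deformed with velocity $Z$, then $\iint\ind\,F$ changes at the rate $\oint F\,Z\wedge dy$.

(b) Erasing the loops of a polygonal path with distinct endpoints leaves a simple path with the same endpoints, made of subsegments with their original orientations.

(c) If a smooth $1$-form $\zeta$ has compact support in a disc and $\Gamma$ is a polygonal crosscut, then $|\int_\Gamma\zeta|\le\iint|d\zeta|$.
\end{lemma}

\section{System Model, Problem Description and Solution Methodology}

\subsection{System Model and Problem Description}
The robot has position $x\in\R^2$ and heading $\theta$. Its speed is a given function of time, bounded above and away from zero, and its turn rate is the speed times a command $u$. Taking arc length as time, as in \cite{SJ}, gives
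\begin{equation}\label{eq:model}
\dot x=e(\theta),\qquad\dot\theta=u .
\end{equation}
The target is a nonempty compact set $K\subset\R^2$, and the range is $r(x)=\dist(x,K)$. A constraint is written as $h(x)>0$, where $h$ is the measured clearance. We consider two kinds of reading.
\begin{itemize}[leftmargin=*]
\item An \emph{exact} reading is $h=r-r_b$ with $r_b\ge0$ (safety), or $h=r_b-r$ with $r_b>0$ (security).
\item A \emph{Lipschitz} reading is any Lipschitz function $h:\R^2\to\R$. This allows a range bias that depends on position.
\end{itemize}
In a layer $0<h<h_0$, the command is
\begin{equation}\label{eq:u}
u=\pm f(h(x))+w(t),\qquad|w(t)|\le W,
\end{equation}
where the sign is fixed, $W>0$, and the nominal term $w$ is measurable. After a reflection we may take the sign to be $+$.

\begin{assumption}\label{as:f}
The barrier $f$ is smooth and positive on $(0,h_0]$. It satisfies $-hf'\ge f$, and $|h^jf^{(j)}|\le\Lambda f$ for $j=1,2,3$ and some constant $\Lambda$.
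\end{assumption}

Thus $hf(h)$ does not decrease as $h\downarrow0$. Examples are $f=kh^{-\alpha}$ with $k>0$ and $\alpha\ge1$. The logarithmic barrier of \cite{SJ} corresponds to $\alpha=1$.

A \emph{violation} is a solution of \eqref{eq:model}--\eqref{eq:u} in the layer, on a finite interval $[0,T)$, with $h(x(t))\to0$ as $t\to T$. Its position then converges to a point $x_*$ with $h(x_*)=0$. If the command is bounded wherever $h$ is bounded away from zero, a violation is the only way for the constraint to fail.

\begin{problem}
For each kind of reading, find the barriers that admit no violation, whatever the target, the initial state and the bounded nominal term.
\end{problem}

\subsection{Solution Methodology}
We examine one small clearance level $\ell$ at a time. Put
\[
\epsilon=\epsilon(\ell)=\frac1{\ell f(\ell)},\qquad\delta=W\epsilon\ell .
\]
The turning radius at this level is $\epsilon\ell$. We take it as the unit for positions, while $h$, $r$, $r_b$ and $\ell$ keep their original units. In this subsection, Section~\ref{sec:design} and the Appendix, constants depend only on $\Lambda$ and on the Lipschitz constant of $h$, which is $1$ for exact readings. We assume there that $\epsilon$ is below such a constant, and that $\ell$ is small enough to give $\delta\le\epsilon$.

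Let $\operatorname{sat}$ be a smooth nondecreasing function that is the identity on $[0.9,2.1]$ and is locally constant outside $[0.8,2.2]$. The function $\operatorname{sat}(f(\ell)/f(h))$ varies only for $\ell/2<h<3\ell$, so it extends by constants to all values of $h$. Let $\rho(x)$ be a smoothing of it with uniform error at most $\delta$. Then
\begin{equation}\label{eq:rho}
\tfrac12\le\rho\le3,\qquad|\nabla\rho|\le C\epsilon .
\end{equation}
In the \emph{band} $\{1\le\rho\le2\}$ the heading increases, and $dx/d\theta=(\rho(x)+O(\delta))e(\theta)$. We compare this with
\begin{equation}\label{eq:ref}
x'=\rho(x)e(\theta).
\end{equation}
Let $\phi_\theta$ be the flow of \eqref{eq:ref} from heading $0$, let $\Phi=\phi_{2\pi}$, and let $\xi(x)=\Phi(x)-x$ be the drift per revolution. Along a solution, put $\xi_\theta=x(\theta+2\pi)-x(\theta)$. Since $\int_0^{2\pi}e\,d\theta=0$, \eqref{eq:rho} and Gronwall's inequality give
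\begin{equation}\label{eq:basic}
|\xi_\theta|\le C\epsilon,\qquad|\xi_\theta'|\le C\epsilon|\xi_\theta|,\qquad|D\xi|\le C\epsilon .
\end{equation}
After $N\le1/\epsilon$ revolutions in the band starting from $x$, the robot is within $CN\delta$ of $\Phi^N(x)$.

For a violation, let $n_\ell$ be the number of complete revolutions made in the band, and $T_\ell$ the time spent in $\{\ell/2<h<3\ell\}$. Then $n_\ell\le CT_\ell/(\epsilon\ell)$, and the sum of $T_\ell$ over $\ell=2^{-j}$ is at most $3T$. Hence
\begin{equation}\label{eq:noise}
n_\ell\,\epsilon\delta\le CW\epsilon T_\ell\to0\quad\text{as }\ell\to0 .
\end{equation}
Moreover, $n_\ell\epsilon^{p+1}\ge c$ implies $T_\ell\ge c\,\ell\,(\ell f(\ell))^p$. Therefore
\begin{equation}\label{eq:budget}
\liminf_{\ell\to0}n_\ell\,\epsilon^{p+1}>0\ \Longrightarrow\ \int_0^{h_0}(hf)^p\,dh<\infty .
\end{equation}
It remains to count the revolutions needed to cross the band.

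\section{Action Function and Barrier Design}\label{sec:design}

\subsection{Construction of the Action Function}
Put $B=1/\rho$. For a solution of \eqref{eq:ref}, close the arc $x([\theta,\theta+2\pi])$ by the chord back to $x(\theta)$. With $\ind$ the winding number of this loop, define
\[
I_\theta=\int_\theta^{\theta+2\pi}\nu(\vartheta)\cdot x(\vartheta)\,d\vartheta-\iint\ind\,B .
\]
Let $I(x)$ be the value of $I_0$ when $x(0)=x$. Then $I_{2\pi n}=I(\Phi^nx)$.

\begin{lemma}\label{lem:action}
We have $I=\pi\rho+O(\epsilon)$. With $x=x(\theta)$ and $\rho_s=(1-s)\rho(x)+s\rho(x+\xi_\theta)$,
\begin{equation}\label{eq:key}
\frac{dI_\theta}{d\theta}=(\xi_\theta\cdot\nu)\int_0^1\frac{\rho(x+s\xi_\theta)-\rho_s}{\rho(x+s\xi_\theta)}\,ds .
\end{equation}
At any point $x$, with $\xi=\xi(x)$,
\begin{equation}\label{eq:dI}
dI(v)=\int_0^1B(x+s\xi)\,(v+sD\xi\,v)\wedge\xi\,ds .
\end{equation}
In particular, $|\nabla I|\le C\epsilon$ and $|I\circ\Phi-I|\le C\epsilon^3$.
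\end{lemma}

\begin{proof}
The arc is $O(\epsilon)$-close in $C^1$ to a circle of radius $\rho(x)$. A generic line meets the loop at most four times, so $|\ind|\le2$. The two terms of $I$ are thus $2\pi\rho+O(\epsilon)$ and $\pi\rho+O(\epsilon)$.

The $\theta$-derivative of the first term is $\xi_\theta\cdot\nu$. As $\theta$ grows, the arc slides along itself, and the chord point $x+s\xi_\theta$ moves with velocity $\rho_se$. The chord is traversed from $s=1$ to $s=0$. By Lemma~\ref{lem:std}(a), the second term has derivative $(\xi_\theta\cdot\nu)\int_0^1\rho_sB\,ds$. This proves \eqref{eq:key}.

Now vary the initial point along $v$, and put $Z=D\phi_\theta v$. The first term varies by $\int\nu\cdot Z\,d\theta$. The arc contributes $\int BZ\wedge\rho e\,d\theta$ to the second term, which is the same quantity. Only the chord remains, and it gives \eqref{eq:dI}. The last two bounds follow from \eqref{eq:rho} and \eqref{eq:basic}.
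\end{proof}

Formula \eqref{eq:key} involves no derivative of $\rho$. By uniform approximation of its integrated form, it also holds for Lipschitz $\rho$.

\subsection{Estimates for Exact Readings}
By \eqref{eq:key}, the action changes only if $\rho$ fails to be affine along the drift. For exact readings this failure is dominated by a convex function, because distance functions are semiconcave (see, e.g., \cite{CS}). Put
\[
R=(r_b+\ell)/(\epsilon\ell)\ge1/\epsilon .
\]

\begin{lemma}\label{lem:g}
For an exact reading and small $\ell$, the smoothing $\rho$ can be chosen so that some smooth $g$ with positive definite Hessian satisfies, on all of $\R^2$,
\begin{gather}
|\partial_v^2\rho|+(\partial_v\rho)^2\le\partial_v^2g,\label{eq:g1}\\
|\nabla g(x)-\nabla g(y)|\le C\epsilon\,(1+|x-y|/R).\label{eq:g2}
\end{gather}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

Let $G$ be the convolution of $g$ with $\exp(-|x|)/(2\pi)$. It also satisfies \eqref{eq:g2}. Define
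\[
M=D^2G,\qquad m=\sqrt{\det M},\qquad\|v\|^2=v^\top Mv .
\]
The choice of kernel gives $M(y)\preceq\exp(|x-y|)M(x)$. Hence the norms $\|\cdot\|$ at points a bounded distance apart are equivalent, and we use this freely. Moving one derivative onto the kernel and using \eqref{eq:g2} gives the first two of the bounds
\begin{equation}\label{eq:M}
\begin{gathered}
\|v\|^2\le C\epsilon|v|^2,\qquad m\le C\epsilon,\\
\iint_{|y-x|\le C}D^2g(y)\,dy\preceq CM(x).
\end{gathered}
\end{equation}
The third holds because the kernel is positive.

\begin{lemma}\label{lem:aniso}
For all vectors $v,v'$ and $0\le\theta\le2\pi$,
\begin{gather}
|\partial_v\rho|\le C\|v\|,\qquad|D\phi_\theta v-v|\le C\|v\|,\label{eq:a1}\\
|v\wedge\xi|\le C\|v\|,\qquad|v'\wedge D\xi\,v|\le C\|v\|\,\|v'\|.\label{eq:a2}
\end{gather}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

Since $\sup_v|v\wedge z|/\|v\|=\|z\|/m$, \eqref{eq:a2} is equivalent to
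\begin{equation}\label{eq:a3}
\|\xi\|\le Cm,\qquad\|D\xi\,v\|\le Cm\|v\| .
\end{equation}

Introduce the $1$-form $\zeta=\xi\cdot d\nabla G$, that is, $\zeta(v)=\xi^\top Mv$. Group the revolutions into \emph{blocks} of $N=\lfloor c_0/\epsilon\rfloor$, where $c_0$ is a small constant. The next two lemmas show that $\zeta$ dominates the change of the action, and that its integral along a simple path is small.

\begin{lemma}\label{lem:block}
If $\xi(x)\ne0$, there is a smooth arc $\gamma$ from $x$ to $\Phi^N(x)$, of length at most $CN\epsilon$, along which
\begin{equation}\label{eq:dom}
|dI(\dot\gamma)|<C\epsilon\,\zeta(\dot\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Write $\xi=\xi(x)$, $\tau=\xi/|\xi|$ and $\Delta=I(\Phi^Nx)-I(x)$. Everything takes place within a bounded distance of $x$, and norms are taken at $x$. Until the last line, the constants do not depend on $c_0$.

\emph{Step 1: the drift within a block.} Let $x_n=\Phi^nx$. Then
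\[
\xi(x_{n+1})-\xi(x_n)=\int_0^1D\xi\big(x_n+s\xi(x_n)\big)\,\xi(x_n)\,ds .
\]
By \eqref{eq:a3}, this increment has norm at most $C\epsilon\|\xi(x_n)\|$. By \eqref{eq:a2} and \eqref{eq:M}, its component normal to $\tau$ is at most $C\epsilon^{1/2}\|\xi(x_n)\|$. By \eqref{eq:a1}, $|\xi_{2\pi n+\theta}-\xi(x_n)|\le C\|\xi(x_n)\|$ for $0\le\theta\le2\pi$. Summing, and using \eqref{eq:basic}, we obtain for $0\le\theta\le2\pi N$
\begin{gather*}
\|\xi_\theta\|\le C\|\xi\|,\qquad|\xi_\theta-\xi|\le Cc_0|\xi|,\\
|\tau\wedge\xi_\theta|\le C\epsilon^{-1/2}\|\xi\| .
\end{gather*}
The largest angle $\beta$ between $\xi_\theta$ and $\tau$ is therefore small, and
\begin{equation}\label{eq:beta}
\epsilon\beta^2|\xi|^2\le C\|\xi\|^2 .
\end{equation}

\emph{Step 2: $|\Delta|\le C\|\xi\|^2$.} By \eqref{eq:key} and \eqref{eq:g1},
\begin{gather*}
|\Delta|\le C\int_0^{2\pi N}|\xi_\theta\cdot\nu|\,Q(\theta)\,d\theta,\\
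Q(\theta)=\int_0^1\partial^2_{\xi_\theta}g\big(x(\theta)+s\xi_\theta\big)\,ds .
\end{gather*}
First consider the headings with $|\tau\cdot\nu(\theta)|>\sin\beta$. In $[0,2\pi)$ they form at most three intervals, each of length at most $\pi$. On each of them, $\xi_{\theta+2\pi n}\cdot\nu(\theta)$ has one sign for all $n<N$. We claim that there the map
\[
y(\theta,n+s)=x(\theta+2\pi n)+s\,\xi_{\theta+2\pi n},\qquad0\le s<1,
\]
is injective. The derivative $\partial_\theta y$ is a positive multiple of $e(\theta)$, so $y(\theta_1,t)\cdot\nu(\theta_2)\le y(\theta_2,t)\cdot\nu(\theta_2)$. If the sign is positive and $t_1<t_2$, it follows that $y(\theta_1,t_1)\cdot\nu(\theta_2)<y(\theta_2,t_2)\cdot\nu(\theta_2)$. If the sign is negative, the same holds for $t_1>t_2$. For fixed $t$ the arc is simple. This proves the claim.

The Jacobian of $y$ is comparable to $|\xi_\theta\cdot\nu|$, and $\partial^2_{\xi_\theta}g\le C\|\xi\|^2\tr(M(x)^{-1}D^2g)$. After changing variables, \eqref{eq:M} bounds the contribution of these headings by $C\|\xi\|^2$.

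The other headings have measure $4\beta$ in $[0,2\pi)$, and for them $|\xi_\theta\cdot\nu|\le C\beta|\xi|$. Note that
\[
Q(\theta)=\xi_\theta\cdot\big[\nabla g(x(\theta+2\pi))-\nabla g(x(\theta))\big].
\]
Over the block $\nabla g$ oscillates by at most $C\epsilon$, and $\xi_\theta$ has total variation at most $C|\xi|$. Summation by parts gives $\sum_{n<N}Q(\theta+2\pi n)\le C\epsilon|\xi|$. These headings thus contribute at most $C\epsilon\beta^2|\xi|^2$, and \eqref{eq:beta} completes the step.

\emph{Step 3: the arc.} Let $\bar B(y)=\int_0^1B(y+s\xi(y))\,ds$, and define a vector field $X$ by $dI(v)=\bar B\,v\wedge X$. By \eqref{eq:dI}, \eqref{eq:basic} and \eqref{eq:a2},
\begin{equation}\label{eq:X}
\begin{aligned}
|X(y)-\xi(y)|&\le C\epsilon|\xi(y)|,\\
\|X(y)-\xi(y)\|&\le C\epsilon\|\xi(y)\| .
\end{aligned}
\end{equation}
Let $Y=\Phi^Nx-x=N\xi+O(c_0N|\xi|)$, and let $\mathbf n$ be a unit normal to $Y$. On the disc of radius $2|Y|$ about $x$ we have $X=\xi+O(c_0|\xi|)$. There $dI(\mathbf n)$ has a fixed sign and size comparable to $|\xi|$, while $|dI(Y)|\le Cc_0|\xi||Y|$. For small $c_0$, the implicit function theorem gives an arc
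\[
\gamma(t)=x+tY+s(t)\mathbf n,\qquad I(\gamma(t))=I(x)+t\Delta,
\]
for $0\le t\le1$, with $s(0)=s(1)=0$ and $|\dot s|\le|Y|$.

Write $\dot\gamma=\mu_1X+\mu_2\mathbf n$. The scalar product with $Y$ gives $N/2\le\mu_1\le2N$. Applying $dI$ gives $|\mu_2|\le C|\Delta|/|\xi|$. By Step 2 and \eqref{eq:M}, $\|\mu_2\mathbf n\|\le C\epsilon\|\xi\|$. Now \eqref{eq:a3} and \eqref{eq:X} yield
\[
\Big\|\frac{d}{dt}\xi(\gamma)\Big\|\le Cc_0\|\xi(\gamma)\|+C\epsilon^2\|\xi\| .
\]
So $\|\xi(\gamma)-\xi\|\le\|\xi\|/2$ for small $c_0$. Using \eqref{eq:X} again, $\zeta(\dot\gamma)\ge cN\|\xi\|^2$. Since $|dI(\dot\gamma)|=|\Delta|\le C\|\xi\|^2$, fixing $c_0$ gives \eqref{eq:dom}.
\end{proof}

Fix a smooth function $\chi_0:\R\to[0,1]$, supported in $(1.2,1.8)$ and equal to $1$ on $[1.3,1.7]$. Put $\chi=\chi_0(\rho)$.

\begin{lemma}\label{lem:stokes}
Let $U$ be a disc of radius $R'\le R$. Let $\chi_U\in C_c^\infty(U)$ satisfy $0\le\chi_U\le1$ and $|\nabla\chi_U|\le C/R'$. Then every polygonal crosscut $\Gamma$ of $U$ satisfies $|\int_\Gamma\chi_U\chi\,\zeta|\le C\epsilon^2$.
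\end{lemma}

\begin{proof}
Let $v,v'$ be orthonormal for $M$, so that $|v\wedge v'|=1/m$. We have
\[
d\zeta(v,v')=(D\xi\,v)^\top Mv'-(D\xi\,v')^\top Mv .
\]
By \eqref{eq:a1} and \eqref{eq:a3}, both this quantity and $(d\rho\wedge\zeta)(v,v')$ are $O(m)$. So $d\zeta$ and $d\chi\wedge\zeta$ have densities $O(m^2)$. Also $|\zeta|\le C\epsilon\tr M$. Hence
\[
\iint|d(\chi_U\chi\zeta)|\le C\iint_U\det M+\frac{C\epsilon}{R'}\iint_U\tr M .
\]
The first integral on the right is the area of $\nabla G(U)$, a set of diameter at most $C\epsilon$ by \eqref{eq:g2}. The second is at most $CR'\epsilon$ by the divergence theorem. Now apply Lemma~\ref{lem:std}(c).
\end{proof}

\subsection{Barrier Design}

\subsubsection{Lipschitz readings}
Here Lemma~\ref{lem:action} is enough.

\begin{theorem}\label{th:lip}
Suppose that Assumption~\ref{as:f} holds and $\int_0^{h_0}(hf)^2\,dh=\infty$. Then there is no violation, for any Lipschitz reading and any bounded nominal term.
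\end{theorem}

\begin{proof}
Since $hf$ is monotone, the hypothesis gives $\epsilon(\ell)\to0$. A violation crosses the band for every small $\ell$, and during the crossing $I$ changes by $\pi+O(\epsilon)$. By Lemma~\ref{lem:action}, one revolution changes $I$ by at most $C(\epsilon^3+\epsilon\delta)$. Thus $1\le Cn_\ell(\epsilon^3+\epsilon\delta)$. By \eqref{eq:noise} and \eqref{eq:budget} with $p=2$, this contradicts the hypothesis.
\end{proof}

\subsubsection{Exact readings}
A weaker barrier suffices in this case.

\begin{theorem}\label{th:exact}
Suppose that Assumption~\ref{as:f} holds. Let $K$ be any compact target, $h$ an exact reading and $w$ any bounded nominal term.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item If $\int_0^{h_0}(hf)^4\,dh=\infty$, there is no violation.
\item There is a constant $k_0$, depending only on $\Lambda$, with the following property. If $r_b>0$ and $hf(h)\ge k_0$ for small $h$, then a violation can end only at a point that is by itself a connected component of $\{h\le0\}$. In particular, there is no violation for $h=r-r_b$.
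\end{enumerate}
\end{theorem}

\begin{proof}
Suppose there is a violation, and take $\ell$ small. In both parts $\epsilon$ is as small as we need. Consider a path that starts where $h>3\ell$ and follows the robot to $x_*$. It may then continue inside $\{h<\ell/2\}$. We modify it as follows.

Only finitely many maximal time intervals in the band meet $\{1.1\le\rho\le1.9\}$. Split each of them into blocks that start at headings in $2\pi\mathbb Z$. The leftover pieces at the two ends have bounded diameter, so $\rho$ is within $C\epsilon$ of $1$ or $2$ on them. Replace a block starting at $x$ by the arc of Lemma~\ref{lem:block}, omitted if $\xi(x)=0$, followed by the segment from $\Phi^N(x)$ to the true end of the block. These \emph{correction segments} have total length at most $Cn_\ell\delta$. Next, replace the path by a fine inscribed polygon, which preserves the strict inequality \eqref{eq:dom}. Finally, erase the loops and call the result $\Gamma$.

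In $\{1.15<\rho<1.85\}$, the simple path $\Gamma$ consists only of replaced pieces, with total length at most $Cn_\ell\epsilon$. On the correction segments, $|dI|+\epsilon|\zeta|\le C\epsilon|dx|$. Along $\Gamma$, the function $\rho$ passes from above $2$ to below $1$. As $I=\pi\rho+O(\epsilon)$, we obtain
\begin{equation}\label{eq:master}
1\le\int_\Gamma\chi\,|dI|\le C\epsilon\int_\Gamma\chi\,\zeta+Cn_\ell\,\epsilon\delta .
\end{equation}

(a) Take a lattice of discs $U$ of radius $R'=c/\epsilon\le R$ with bounded overlap, and a partition of unity $\chi_U$ supported in the concentric discs of half the radius. For small $c$, every disc that meets the support of $\chi$ lies in $\{1.15<\rho<1.85\}$. It contains no endpoint of $\Gamma$, so $\Gamma$ meets it in crosscuts. A crosscut that meets the support of $\chi_U$ has length at least $R'$. There are therefore at most $Cn_\ell\epsilon^2$ such crosscuts in total. By Lemma~\ref{lem:stokes}, $\int_\Gamma\chi\zeta\le Cn_\ell\epsilon^4$, and \eqref{eq:master} becomes
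\[
1\le Cn_\ell(\epsilon^5+\epsilon\delta).
\]
By \eqref{eq:noise} and \eqref{eq:budget} with $p=4$, this contradicts the hypothesis.

(b) Suppose that the component of $\{h\le0\}$ containing $x_*$ is not a single point. Fix a disc $U$ about $x_*$, independent of $\ell$ and of radius at most $r_b$ in the original units. Take it so small that neither this component nor the trajectory is contained in $\overline U$. Start the path at the robot's last visit to $\partial U$. The open set $\{h<\ell/2\}$ contains the component, so the path can be continued inside it from $x_*$ until it first reaches $\partial U$.

For small $\ell$, the part of the trajectory in the band is close to $x_*$. Hence $\Gamma$ is a single crosscut of $U$, and $\chi$ vanishes on it outside the disc of half the radius. Lemma~\ref{lem:stokes} and \eqref{eq:master} give
\[
1\le C\epsilon^3+Cn_\ell\,\epsilon\delta .
\]
Here $\epsilon\le1/k_0$, and $C$ depends only on $\Lambda$. For large $k_0$, this contradicts \eqref{eq:noise}. Finally, $\{r\le r_b\}$ is a union of discs of radius $r_b$, so none of its components is a point.
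\end{proof}

We now apply this to the controller of Singh and Jain \cite{SJ}. For $0<r_i<d<r_o$ and positive gains, it reads
\begin{equation}\label{eq:SJ}
\begin{aligned}
u&=\frac1d+k_1\Omega\Big(\frac{r^2}2-\kappa z\Big)+k_2\,\frac{r-d}{r}\,\eta(r),\\
\dot z&=\frac{r^2}2-\kappa z .
\end{aligned}
\end{equation}
Here $\Omega$ is smooth, and $1/\eta(r)$ equals $(d-r_i)^2-(r-d)^2$ for $r\le d$ and $(r_o-d)^2-(r-d)^2$ for $r>d$.

\begin{corollary}\label{cor:SJ}
There is an absolute constant $k_0$ with the following property. Let $k_2\ge2k_0r_o$, and let $r$ be the distance to any compact set $K$ of diameter less than $r_o$. If $r_i<r(0)<r_o$, then under \eqref{eq:SJ} we have $r_i<r(t)<r_o$ for all $t\ge0$, for every $\theta(0)$ and $z(0)$.
\end{corollary}

\begin{proof}
The argument $b$ of $\Omega$ obeys $\dot b=-\kappa b+r\dot r$ with $|r\dot r|\le r_o$, so it is bounded. Up to bounded terms, $u$ is therefore $-k_2/(2r_ih)$ near the inner boundary and $k_2/(2r_oh)$ near the outer one. Theorem~\ref{th:exact}(b) applies to both with $\Lambda=6$. A point with $r=r_o$ lies outside the convex hull of $K$. A ray from it therefore stays in $\{r\ge r_o\}$, and the point is not a component of that set.
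\end{proof}

\begin{remark}
By Theorem~\ref{th:exact}(a), adding terms of order $h^{-5/4}$ to the two barriers in \eqref{eq:SJ} removes the conditions on both the gain and the diameter. Lemma~\ref{lem:g} also holds, with the same proof, for the slant range from a planar robot to a compact set in $\R^3$. Theorem~\ref{th:exact}(a) therefore covers flight at constant altitude near any three-dimensional target.
\end{remark}

\section{Analysis of Unsafe Barriers}
We now show that both integral conditions are necessary. In this section, constants may depend on $f$. Both constructions start from the wall $\{x_2\le0\}$. Along any trajectory, $P=\cos\theta+\int^{x_2}f$ satisfies
\begin{equation}\label{eq:P}
dP=(f(x_2)-u)\,dx_2 .
\end{equation}
For $h=x_2$ and $w=0$, the quantity $P$ is conserved, and we call the solution a \emph{wall orbit}. Its lowest height $y$ is attained at $\theta\in2\pi\mathbb Z$. If $y$ is small, the height is $2\pi$-periodic in $\theta$ and stays in $[y,Cy]$. With $\varrho=1/f$, integration by parts shows that each revolution shifts the orbit to the left by
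\begin{equation}\label{eq:lambda}
\lambda=\int_0^{2\pi}(\varrho\varrho')(x_2)\sin^2\theta\,d\theta\asymp\epsilon(y)^2y .
\end{equation}

\begin{theorem}[Exact readings]\label{th:corner}
Suppose that Assumption~\ref{as:f} holds and $\int_0^{h_0}(hf)^4\,dh<\infty$. Then there is a compact target with Lipschitz boundary for which a violation occurs with $h=r$ and $w=0$.
\end{theorem}

\begin{proof}
The target is the region below a graph of slope at most $1/10$, built in stages from right to left. The range from a point depends only on the part of the graph within horizontal distance $r/10$. Features placed far enough ahead of the robot therefore do not alter its past. The total length travelled will be finite, so the region can be cut down to a compact set at the end.

\emph{Case 1: $hf(h)\to k<\infty$.} First take $f=k/h$ and a wall orbit with $y=1$. Replace the wall by the graph of $\sigma q$, with $q\in C_c^\infty(\R)$ and $\sigma$ small. Then $h=x_2-\sigma q(x_1)+O(\sigma^2)$, and $h=x_2$ outside a bounded range of $x_1$. By \eqref{eq:P}, the passage changes $P$ by
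\[
\sigma\int q(x_1)f'(x_2)\,dx_2+O(\sigma^2),
\]
where the integral is along the wall orbit. As a functional of $q$, the integral has density $\sum f'(x_2)\dot x_2/|\dot x_1|$, the sum being over the crossings of a vertical line. Let the line approach a rightmost point of a loop from the left. Two terms tend to $-\infty$ and the others stay bounded. So the functional is not zero, and a suitable $\sigma q$ lowers $y$ by a factor $\mu<1$.

Take as one stage a long piece of this trajectory between two lowest points. For the given $f$, we have $\ell f(\ell h)\to k/h$ locally uniformly as $\ell\to0$. A copy of the stage scaled to a small height $y$ therefore multiplies $y$ by a factor in $[\mu/2,(1+\mu)/2]$, in time at most $Cy$. Iterating gives a violation.

\emph{Case 2: $hf(h)\to\infty$.} Now $\epsilon\to0$. At the start of a stage, the robot follows a wall orbit at clearance about $\ell$ above a horizontal part of the graph. We use the scaled units of level $\ell$, without smoothing.

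\emph{Step 1: a corner fitted to the trajectory.} Fix a small $a_0>0$, and let $a$ range over $[a_0,2a_0]$. On one revolution, let $z(a)$ be the point with heading $3\pi/2-a$. Its outward normal is $\nu_a=(-\cos a,\sin a)$. We call these headings \emph{special}. Add to the wall its mirror images in the tangent lines at the points $z(a)$. The scaled distance to the enlarged wall is the concave function
\[
H(x)=x_2-2\max\Big\{0,\ \max_a\,d_x(a)\sin a\Big\},
\]
where $d_x(a)=\nu_a\cdot(x-z(a))$.

We have $H=x_2$ on the convex set $\{x:d_x\le0\}$. The boundary of this set, the \emph{ridge}, consists of the arc $z$ and two tangent rays. Across it, $\nabla H$ jumps by $-2\nu_a\sin a$, where $\nu_a$ is the normal of the ridge. Along the wall orbit, the local maxima of $\nu_a\cdot x$ occur at heading $3\pi/2-a$, and they increase with each revolution. The past trajectory thus lies in the convex set and is unchanged. In particular, the robot runs exactly along the curved part of the ridge.

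Beyond the ridge, $H$ is regular. Indeed, $d_x''+d_x=-\rho(z(a))<0$, so $\{a:d_x(a)>0\}$ is an interval. At a critical point of $d_x\sin a$ in this interval, the second derivative is $-2d_x/\sin a-\rho\sin a\le-c$. The maximizer is therefore unique and Lipschitz in $x$. So $D^2H$ is bounded off the ridge, and is continuous there except on two nearly vertical rays.

\emph{Step 2: the limit $\epsilon\to0$.} Near the arc, $\rho=1+O(\epsilon)$. As a function of $H$, it has derivative $\bar\epsilon(1+O(\epsilon))$ for some $\bar\epsilon\asymp\epsilon$, and second derivative $O(\epsilon^2)$. After a translation, the arc converges in $C^2$ to an arc of the unit circle about the origin. Up to an additive constant, $H$ converges to the corresponding function, which we also call $H$. Its first two derivatives converge locally uniformly off the ridge and the two rays.

The revolutions form an Euler scheme with step $\bar\epsilon$ for
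\[
\dot p=J\int_0^{2\pi}H(p+\nu)\,\nu\,d\theta=J\iint_{|y-p|\le1}\nabla H(y)\,dy,
\]
with $p(0)=0$. So $x(\theta+2\pi n)=p(\bar\epsilon n)+\nu(\theta)+o(1)$ and $\xi_{\theta+2\pi n}=\bar\epsilon\,(\dot p(\bar\epsilon n)+o(1))$ for bounded $\bar\epsilon n$. The direction of $\dot p$ is within $4a_0$ of $(-1,0)$. Each curve $p(\cdot)+\nu(\theta)$ therefore crosses the ridge exactly once, transversally. Fix $t_0$ such that $H$ is affine on the discs of radius $2$ about $p(t)$ for $|t|\ge t_0$. Let $\Delta$ be the change of the action over $|\bar\epsilon n|\le t_0$.

\emph{Step 3: the corner lowers the action.} For a concave function $F$ on $[0,1]$, the integral of $F$ minus its affine interpolant is $\frac12\int_0^1s(1-s)\,d(-F')$. Use this in \eqref{eq:key}, and sum over the edges of the polygon $(x(\theta+2\pi n))_n$ for each fixed $\theta$. Replacing $\rho$ by $\bar\epsilon H$ in the numerator and by $1$ in the denominator costs $O(\epsilon^4)$ in total. In the limit, the absolutely continuous part of $D^2H$ has weight $1/12$. The jump at the ridge has weight $s(1-s)/2$, where the polygon meets the ridge at the fraction $s$ of its $n$th edge.

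For the special headings, a vertex lies on the ridge and this weight is $0$. For the other headings, implicit differentiation gives
\[
\bar\epsilon\,\frac{d(n+s)}{d\theta}\to-\frac{\mathbf n\cdot e(\theta)}{\mathbf n\cdot\dot p}
\]
uniformly, where $\mathbf n$ is the normal of the ridge at the limiting crossing. The limit is continuous in $\theta$. Outside the special headings, it vanishes only if $\nu(\theta)=-\mathbf n=-\nu_a$. Unless $a$ is an endpoint, this requires $p=2\nu_a$, which holds for at most one $a$. Hence $s$ becomes equidistributed on every interval of non-special headings, and the weight converges weakly to $1/12$ there. Consequently,
\[
\frac{12\Delta}{\bar\epsilon^{\,3}}\to E-\int_{a_0}^{2a_0}2\sin a\,(\dot p(0)\cdot\nu_a)^2\,da,
\]
where the Stieltjes integral
\[
E=-\int_0^{2\pi}\!\!\int_{-t_0}^{t_0}(\dot p\cdot\nu)\ \dot p\cdot d_t\nabla H(p+\nu)\,d\theta
\]
includes all the jumps.

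We claim that $E=0$. Let $S=\int_0^{2\pi}\nu\,\nabla H(p+\nu)^\top d\theta$. For $t\ne0$, this is the Hessian of $p\mapsto\iint_{|y-p|\le1}H$. So $S$ is symmetric and $\ddot p=JS\dot p$. Integrate by parts in $t$. The boundary terms vanish, because $\nabla H$ is constant on the two end circles and $\int\nu\,d\theta=0$. What remains is
\[
E=2\int\ddot p^\top S\dot p\,dt=2\int(JS\dot p)\cdot(S\dot p)\,dt=0 .
\]
Thus $-\Delta\asymp\epsilon^3$ for all small $\ell$.

\emph{Step 4: completing the stage.} Beyond the corner, the wall is a line tilted by $4a_0$. At a distance of order $1/\epsilon$, bend it smoothly back to the horizontal, using a fixed concave profile dilated by $1/\epsilon$. Then let the robot advance a further distance of order $1/\epsilon$. This takes $O(\epsilon^{-2})$ revolutions, during which $\rho=1+O(\epsilon)$ by Lemma~\ref{lem:action}.

On this part of the trajectory, $|D^j\rho|\le C\epsilon^j$ for $j\le3$. The integral in \eqref{eq:key} is then $O(\epsilon^4)$, and it varies by $O(\epsilon^5)$ over a revolution. Also $\int\xi_\theta\cdot\nu\,d\theta=O(\epsilon^2)$ over a revolution. So each revolution changes the action by $O(\epsilon^6)$, and all of them together change it by $O(\epsilon^4)$.

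In the original units, the action is $(\pi+O(\epsilon))/f(h)$. Each stage lowers it by a fraction comparable to $\epsilon^3$, and lasts at most $C\ell/\epsilon$. Halving it therefore takes time at most $C\ell\epsilon^{-4}$, and reduces $\ell$ by at least a fixed factor. The sum of these times is at most $C\int_0^{h_0}(hf)^4\,dh<\infty$.
\end{proof}

\begin{theorem}[Lipschitz readings]\label{th:bias}
Suppose that Assumption~\ref{as:f} holds and $\int_0^{h_0}(hf)^2\,dh<\infty$. Let $w$ be produced by any causal controller with $|w|\le W$ for which the closed loop is well posed. Then a violation occurs for some reading $h=x_2+q(x)$, where $q\le0$ vanishes on $\{x_2\le0\}$. The support of $q$, its Lipschitz constant and the length of the trajectory can be made arbitrarily small, and the true clearance $x_2$ also tends to zero.
\end{theorem}

\begin{proof}
We use the original units. Let revolution $n$ start with heading $2\pi n$ at height $y_n$. Put $\epsilon_n=\epsilon(y_n)$ and $\varrho_n=\epsilon_ny_n$. Let $\mathcal O_n$ be the wall orbit through this state, and $\lambda_n\asymp\epsilon_n\varrho_n$ its shift. Fix a small $\sigma>0$. Since $y\,\epsilon(y)^{-2}\le\int_0^y(hf)^2\,dh\to0$, we can start so low that $W\varrho_n\le\sigma^2\epsilon_n^2$ throughout.

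We will keep $|q|\le C\sigma\epsilon(x_2)^2x_2$. The turning radius then differs from $1/f(x_2)$ by a fraction $O(\sigma\epsilon^2)$. For a large constant $C_1$ and small $\sigma$, this has two consequences.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Revolutions $j$ with $|j-n|\le C_1/\epsilon_n$ are within $C\sigma\lambda_n$ of the corresponding revolutions of $\mathcal O_n$. This is Gronwall's inequality.
\item All other revolutions $j$ are at distance at least $\varrho_j+\varrho_n$ from revolution $n$. Indeed, revolution $j$ has diameter $O(\varrho_j)$ and advances to the left by at least $\lambda_j/2$, while $|\varrho_{j+1}-\varrho_j|\le C\sigma\lambda_j$.
\end{enumerate}

Consider the rising arc of $\mathcal O_n$ with $\theta-2\pi n\in[\pi/6,\pi/3]$. The other rising arcs are its horizontal translates by multiples of $\lambda_n$. The falling arcs are translates of one another in the same way. The horizontal offset from our arc to a falling arc changes with $\theta$ at the rate $2\cos\theta/f(x_2)\asymp\varrho_n$. So, for a small constant $c_1$, our arc carries at least $\max\{1,c/\epsilon_n\}$ points whose discs of radius $6c_1\lambda_n$ are disjoint and meet no other rising or falling arc of $\mathcal O_n$.

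At the start of revolution $n$, add to $q$ a smooth bump around each of these points. Let it equal $-\sigma\lambda_n$ within distance $c_1\lambda_n$ and vanish beyond $2c_1\lambda_n$. By (i) and (ii), for small $\sigma$ the new bumps miss the earlier bumps and the path already travelled. By causality the past is unchanged. The bound on $|q|$ persists, and $|\nabla q|\le C\sigma$. Again by (i) and (ii), the robot meets these bumps only while rising in revolution $n$, and it passes within $c_1\lambda_n/2$ of their centers.

It therefore rises through a total height of at least $c\varrho_n$ on which $f(h)-f(x_2)\ge c\sigma\epsilon_n^2/\varrho_n$. By \eqref{eq:P}, revolution $n$ changes $P$ by at most $-c\sigma\epsilon_n^2+CW\varrho_n$. Hence $y_n-y_{n+1}\ge c\sigma\epsilon_n^2\varrho_n$, and so $y_n\to0$. The total time is at most
\[
C\sum_n\varrho_n\le\frac C\sigma\sum_n\frac{y_n-y_{n+1}}{\epsilon_n^2}\le\frac C\sigma\int_0^{y_0}(hf)^2\,dh,
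\]
which is finite and tends to zero with $y_0$.
\end{proof}

\begin{remark}
Theorem~\ref{th:bias} applies to \eqref{eq:SJ} with a point target and any gains. Place the target so that its safety circle touches the wall from below at $x_*$. Near $x_*$, the reading $x_2+q$ is at most the true clearance, and the difference has an arbitrarily small Lipschitz constant. Cut this difference off outside a small disc that contains the trajectory. The result is an arbitrarily small static bias that never overstates the range, and under which the robot reaches $r=r_i$ in finite time.
\end{remark}

\begin{corollary}\label{cor:power}
Let $f=kh^{-\alpha}$ with $k,\alpha>0$. Call $f$ safe for a class of readings if none of them admits a violation with a bounded nominal term.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item For $h=r-r_b$ with $r_b>0$ and arbitrary compact $K$, it is safe if $\alpha>1$, or if $\alpha=1$ and $k\ge k_0$. It is not safe if $\alpha<1$.
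\item For $h=r$ with arbitrary compact $K$, it is safe if and only if $\alpha\ge5/4$.
\item For Lipschitz readings, it is safe if and only if $\alpha\ge3/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\alpha\ge1$, apply Theorems~\ref{th:lip}--\ref{th:bias}. For $\alpha<1$, aim the robot straight at a flat part of the boundary from a small clearance $y$, with $w=0$. By \eqref{eq:P}, $|\cos\theta|\le\int_0^yf\,dh<1/2$ during the descent, so the robot reaches the boundary.
\end{proof}

\begin{remark}
For a charged particle, the speed only rescales $k$. Part (b) therefore shows that the magnetic field $k\dist(x,\partial D)^{-\alpha}$ keeps every classical particle from reaching $\partial D$, in every bounded planar domain $D$, exactly when $\alpha\ge5/4$. For smooth boundaries, $\alpha\ge1$ suffices \cite{Martins,NRV}.
\end{remark}

\section{Conclusion and Future Remarks}
Safety from every heading under range-only sensing does not depend on the symmetry or smoothness of the target. A logarithmic barrier of sufficient gain protects a positive safety radius around any compact set. Protecting the set itself requires the exponent $5/4$, and tolerating a Lipschitz bias requires $3/2$.

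Several questions remain. We have not computed $k_0$, and we do not know whether the conditions on the gain and on one-point components in Theorem~\ref{th:exact}(b) are needed. As in \cite{SJ}, the turn rate has no prescribed bound; here it is shown to be bounded only on finite time intervals. Finally, the convergence of $r$ to a desired value is left to the nominal law. It cannot hold for every target, since the robot may start in a cavity where that value is never attained.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:g}]
Put $b=r_b+\ell$. In the original units,
\[
\sqrt{b^2+r^2}=\min_{y\in K}\sqrt{b^2+|x-y|^2}
\]
is $1$-Lipschitz, and its distributional Hessian is at most $\mathrm{Id}/b$. In the scaled variable, $\tilde r=\sqrt{b^2+r^2}/\ell$ therefore satisfies
\[
|\nabla\tilde r|\le\epsilon,\qquad A:=(\epsilon/R)\,\mathrm{Id}-D^2\tilde r\succeq0 .
\]
For small $\ell$, we have $r\asymp b$ wherever $\ell/2\le h\le3\ell$. Hence $\operatorname{sat}(f(\ell)/f(h))=\varphi(\tilde r)$ for a smooth function $\varphi$ with $|\varphi'|+|\varphi''|\le C$, whose derivative is supported in an interval of length at most $3$.

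Mollify $\tilde r$ at a sufficiently small scale. This preserves the two displayed bounds. Set $\rho=\varphi(\tilde r)$. Choose a smooth convex $\psi$ with $-C_2\le\psi'\le-1$ everywhere and $\psi''\ge1$ on that interval. The function $g_0=\psi(\tilde r)+C_2\epsilon|x|^2/R$ satisfies \eqref{eq:g2}, and
\[
D^2g_0\succeq A+(\epsilon/R)\,\mathrm{Id}+\psi''\,\nabla\tilde r\,\nabla\tilde r^\top .
\]
Since $\nabla\rho=\varphi'\nabla\tilde r$ and $D^2\rho=\varphi'D^2\tilde r+\varphi''\nabla\tilde r\,\nabla\tilde r^\top$, the function $g=Cg_0$ satisfies \eqref{eq:g1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:aniso}]
For the first bound, take $x=0$ and $v=(1,0)$. Let $F$ be either $g$ or $g+\rho$, so that $0\preceq D^2F\preceq2D^2g$. By \eqref{eq:M} and the Cauchy--Schwarz inequality,
\[
\iint_{[-2,2]^2}\big(\partial_1^2F+|\partial_1\partial_2F|\big)\le C\epsilon^{1/2}\|v\| .
\]
By convexity, for $y\in[-1,1]^2$ the value $\partial_1F(y)$ lies between the means of $\partial_1F$ over $[-2,-1]\times\{y_2\}$ and over $[1,2]\times\{y_2\}$. Each mean varies with $y_2$ by at most $\iint|\partial_1\partial_2F|$. The integral of their difference over $y_2$ is at most $\iint\partial_1^2F$. So $\partial_1F$ oscillates by at most $C\|v\|$ on $[-1,1]^2$, and the same is then true of $\partial_1\rho$. By \eqref{eq:g1} and \eqref{eq:M}, the mean square of $\partial_1\rho$ there is at most $C\|v\|^2$. Hence $|\partial_v\rho|\le C\|v\|$.

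Next, $Z=D\phi_\theta v$ satisfies
\[
(Z-v)'=\big(\partial_v\rho+\nabla\rho\cdot(Z-v)\big)e .
\]
Gronwall's inequality gives $|Z-v|\le C\|v\|$, which completes \eqref{eq:a1}.

On the arc of the loop, $B\,dy=e\,d\theta$ integrates to zero. With $\bar B=\int_0^1B(x+s\xi)\,ds$, Lemma~\ref{lem:std}(a) therefore gives
\begin{equation}\label{eq:drift}
\bar B\,v'\wedge\xi=-\oint B\,v'\wedge dy=-\iint\ind\,\partial_{v'}B .
\end{equation}
Together with \eqref{eq:a1}, this is the first bound in \eqref{eq:a2}.

Finally, differentiate \eqref{eq:drift} with respect to $x$ along $v$. The loop moves with velocity $Z$, interpolated linearly on the chord, and $|Z-v|\le C\|v\|$ on the whole loop. The derivative of the last integral is
\[
\oint\partial_{v'}B\;Z\wedge dy=\iint\ind\,\partial_v\partial_{v'}B+O(\|v\|\|v'\|).
\]
By \eqref{eq:g1}, $|\partial_v\partial_{v'}B|\le C(\partial_v^2g\;\partial_{v'}^2g)^{1/2}$. So the area integral is also $O(\|v\|\|v'\|)$, by \eqref{eq:M}. On the left of \eqref{eq:drift}, $|\partial_v\bar B|\le C\|v\|$ and $|v'\wedge\xi|\le C\|v'\|$. The remaining term $\bar B\,v'\wedge D\xi\,v$ is therefore $O(\|v\|\|v'\|)$.
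\end{proof}

\end{document}
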